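# Stability of Frozen-Field Magnetic Attitude Control With and Without Air Drag Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A magnetically actuated satellite can compute its LQR gains on board by freezing the magnetic field at the current magnetometer reading. This paper asks whether the resulting loop is stable. We treat the linearized dynamics in a circular orbit, with the minor inertia axis along the velocity, the major axis normal to the orbit, optional drag panels, and a scalar control weight. At low gain, away from resonances and one critical panel size, we obtain a stability test that does not depend on the state weight. Panels that remove the pitch instability always pass it, whereas an open set of satellites and dipole-field orbits fails it. At high gain, every such satellite is destabilized in every inclined dipole field by some state weight, with at most one panel size excepted. In contrast, any fixed weights are stabilizing once the panels are large enough, at nonzero magnetic inclinations up to 70°. Finally, consider all smooth, periodic, controllable fields that avoid the pitch axis. With the critical size excluded, a linear law scheduled continuously on the current field can stabilize all of them if and only if the panels remove the pitch instability. For smaller panels, a closed-form law that also uses the field's rate of change stabilizes all of them.

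## I. Nomenclature

| Symbol | Meaning |
|---|---|
| $e_1,e_2,e_3$ | Roll, pitch and yaw unit vectors |
| $q=(\phi,\theta,\psi)$ | Roll, pitch and yaw angles |
| $x$ | State vector |
| $J,G,K$ | Inertia, gyroscopic and stiffness matrices |
| $\kappa,\ \kappa_*$ | Panel stiffness and its critical value |
| $b$ | Magnetic field in the orbital frame |
| $\Pi$ | Projection $I-bb^T/(b^Tb)$ |
| $i_m$ | Magnetic inclination of the orbit |
| $\tau$ | Magnetic torque |
| $Q,\ r$ | State and control weights |
| $(\cdot)^*$ | Conjugate transpose |

Symbols introduced in an appendix are local to it.

## II. Introduction

This paper studies the controller proposed by Sutherland, Kolmanovsky and Girard [1] for a 2U cubesat that must point its long axis along the velocity vector. Gravity gradient makes this attitude unstable. At each step the controller reads the magnetometer, treats the field as constant from then on, and solves an algebraic Riccati equation. No field model has to be stored. In [1], controllability conditions are derived, the closed loop is evaluated by simulation, and drag panels are added to improve disturbance rejection. We ask whether freezing the field is justified, and whether the panels affect the answer.

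Linear quadratic design for magnetic actuators goes back at least to Musser and Ebert [2]. Periodic designs [3], [4] and recent trajectory planners [5] rely on a prediction of the field. In particular, Psiaki [4] analyzes the low-gain limit of the *periodic* Riccati equation, which is the closest precedent for our Theorem 1. Other guarantees use averaging [6], or assume an open loop without exponentially growing modes [7], [8]. Weiss, Kolmanovsky and Bernstein [9] avoid prediction by integrating a Riccati equation forward in time, with stability proved under an additional hypothesis on the closed loop. Frozen-time designs are known to be stable under slow variation [10], and to be capable of failing under fast variation [11]. Neither fact settles the present case, because the field has a prescribed shape and varies on the same time scale as the librations. We know of no earlier stability or instability theorem for the controller of [1].

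This paper is organized as follows. Section III gives the model and the standing assumptions. Section IV derives the low-gain test and the high-gain instability. Section V treats large panels. Section VI turns from the LQR to arbitrary continuous gain schedules, and gives a law that uses the field rate. Section VII concludes. The proofs are in Appendices A–D.

## III. Equations of Motion

### A. Linearized Dynamics

Time is scaled so that the circular orbit has period $2\pi$. In second-order form, the linearized model of [1] is

$$J\ddot q+G\dot q+Kq=\tau,\qquad b(t)^T\tau=0. \tag{1}$$

Here $J=\operatorname{diag}(J_1,J_2,J_3)$, $G=g(e_3e_1^T-e_1e_3^T)$ with $g=J_1-J_2+J_3$, and $K=\operatorname{diag}(k_1,k_2,k_3)$ with

$$k_1=4(J_2-J_3),\quad k_2=\kappa-\kappa_*,\quad k_3=J_2-J_1+\kappa,\quad \kappa_*=3(J_3-J_1).$$

The panel stiffness $\kappa$ is $-\Gamma$ in the notation of [1], and is proportional to panel area. Throughout the paper we assume

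$$J_1<J_3<J_2<J_1+J_3,\qquad \kappa\ge0, \tag{2}$$

so that $g,k_1,k_3,\kappa_*>0$. The cubesat of [1], with $J\propto\operatorname{diag}(3.654,\,9.060,\,8.813)$, satisfies (2).

We write (1) as $\dot x=Ax+B\tau$, where $x=(q,\tilde\omega)$ and $\tilde\omega=(\dot\phi-\psi,\ \dot\theta,\ \dot\psi+\phi)$ is the angular velocity error. Up to a constant factor, the dipole field used in [1] is

$$b(t)=(\sin i_m\cos t,\ -\cos i_m,\ 2\sin i_m\sin t),\qquad 0<i_m\le90^\circ. \tag{3}$$

### B. Modal Coordinates

A *free motion* is a solution $y(t)$ of (1) with $\tau=0$. For any free motion $y$ and any solution $q$,

$$\frac{d}{dt}\left(y^TJ\dot q-\dot y^TJq+y^TGq\right)=y^T\tau. \tag{4}$$

The free motions thus parametrize the adjoint solutions. For a periodic field, (1) is controllable exactly when no nonzero free motion is parallel to $b(t)$ for all $t$.

The roll–yaw frequencies $0<\omega_1<\omega_2$ solve $(k_1-J_1\omega^2)(k_3-J_3\omega^2)=g^2\omega^2$. The corresponding free motions are $y_je^{\mathrm i\omega_jt}$, where

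$$y_j=(1,0,-\mathrm i\rho_j),\qquad \rho_j=\frac{k_1-J_1\omega_j^2}{g\omega_j}\ne0.$$

If $\kappa>\kappa_*$, pitch is a third oscillatory mode, with $y_3=e_2$ and $\omega_3=\sqrt{k_2/J_2}$. By (4), the coordinates $\zeta_j=y_j^*(J\dot q+\mathrm i\omega_jJq+Gq)$ satisfy

$$\dot\zeta_j=\mathrm i\omega_j\zeta_j+y_j^*\tau. \tag{5}$$

If $\kappa<\kappa_*$, set $\lambda=\sqrt{-k_2/J_2}$, $z=J_2(\dot\theta+\lambda\theta)$ and $z_-=J_2(\dot\theta-\lambda\theta)$. Then

$$\dot z=\lambda z+\tau_2,\qquad \dot z_-=-\lambda z_-+\tau_2. \tag{6}$$

### C. The Frozen-Field LQR

Neither $y_1$ nor $y_2$ is a multiple of a real vector. By the Hautus test, the frozen pair $(A,B\Pi)$ is therefore controllable whenever $b$ is not parallel to $e_2$. (In [1] this is asserted for the discretized pair, although denied for the continuous one.)

Let $Q>0$ be constant and, as in [1], let the control weight be $rI$ with $r>0$. With $S=B\Pi B^T$, the *frozen-field LQR* is

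$$\tau=-\Pi(t)B^TP(t)x,\qquad A^TP+PA-PS(t)P+Q/r=0, \tag{7}$$

where $P(t)$ is the positive definite, or equivalently the stabilizing, solution. We call a periodic closed loop *stable* if all its Floquet multipliers lie inside the unit circle, and *unstable* if one lies outside.

The controller in [1] is a sampled version of (7). For steps that divide the orbital period, its gains and multipliers converge to those of (7) as the step tends to zero. Both properties therefore persist under sufficiently fast sampling.

## IV. Control Analysis of the Frozen-Field LQR

### A. Low Gain

When $\kappa<\kappa_*$, the gain does not vanish as $r\to\infty$, because pitch must still be stabilized. The torque that does so also acts on roll and yaw. To describe this coupling, define for $j=1,2$

$$c_j=\frac{y_j^*\Pi e_2}{\Pi_{22}},\qquad \alpha_j(t)=-\frac{2\lambda c_j(t)}{\lambda+\mathrm i\omega_j},\qquad \beta_j(t)=-2\lambda\int_0^\infty e^{-(\lambda+\mathrm i\omega_j)s}c_j(t+s)\,ds. \tag{8}$$

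Note that $\beta_j$ depends on the future field, and that $\alpha_j$ is the value it would take if the field were frozen. When $\kappa>\kappa_*$, set $\alpha_j=\beta_j=0$ for $j=1,2,3$. For each oscillatory mode, define

$$D_j=\frac1{2\pi}\int_0^{2\pi}\frac{\operatorname{Re}\left[(y_j^*+\beta_je_2^T)\,\Pi\,(y_j+\bar\alpha_je_2)\right]}{|\Pi y_j|}\,dt. \tag{9}$$

**Theorem 1:** Suppose that:

1) the field is continuous, $2\pi$-periodic and never parallel to $e_2$;

2) $\kappa\ne\kappa_*$;

3) the numbers $\pm\omega_j$, taken over all oscillatory modes, are distinct modulo 1.

Then, for every $Q>0$ and all sufficiently large $r$, the loop (7) is stable if every $D_j>0$, and unstable if some $D_j<0$. In particular, it is stable if $\kappa>\kappa_*$.

The indices $D_j$ do not involve $Q$, so a negative index cannot be repaired by a different state weight at low gain. Negative indices occur in the standard dipole field.

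**Corollary 1:** Fix $1<a<4$. For all sufficiently small $i_m>0$, and then all sufficiently small $\delta>0$, the satellite with

$$J=\operatorname{diag}(1-a\delta,\ 1,\ 1-\delta),\qquad\kappa=0,$$

satisfies the conditions of Theorem 1 in the field (3) and has $D_1<0$. The same holds for all nearby $(J,\kappa,i_m)$. For these satellites, every $Q>0$ gives an unstable loop for all sufficiently large $r$.

Both results are proved in Appendix A. The mechanism is a sign reversal. The stabilized pitch loop passes slow torque commands with gain $-1$ and fast ones with gain $+1$. The frozen design expects its commands for the slow roll–yaw mode to be slow, and compensates for the factor $-1$. The rotating field shifts those commands to the orbital frequency, where the compensation has the wrong sign.

### B. High Gain

A second mechanism acts at high gain, with or without panels.

**Theorem 2:** Suppose that:

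1) the field is (3), with any $0<i_m\le90^\circ$;

2) $J_1k_3\ne J_3k_1$.

Then for every $\Lambda>1$ there is a constant $Q>0$ such that, for all sufficiently small $r$, the loop (7) has a Floquet multiplier of modulus greater than $\Lambda$.

The proof is in Appendix B. Condition 2) excludes at most one panel size. It excludes none for the cubesat of [1], where $J_1k_3>19$ and $J_3k_1<9$ in the units above.

The frozen model regards the angular momentum along $b$ as unaffected by a rapid slew $\Delta q$. In fact it changes by $\dot b^TJ\Delta q$, and this can close a positive feedback loop. The weights we construct are not diagonal. They nearly ignore rotation about one axis in the orbital plane.

## V. Effect of Large Drag Panels

Theorem 2 fixes the panels and then chooses the weights. If the weights are fixed first, the conclusion is reversed.

**Theorem 3:** Suppose that:

1) the field is (3), with $0<i_m\le70^\circ$;

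2) $J$, $Q>0$ and $r>0$ are fixed.

Then the loop (7) is stable for all sufficiently large $\kappa$.

The proof is in Appendix C. No nonresonance or small-gain condition is needed, and the range of inclinations contains the value $51.6^\circ$ quoted in [1]. Stiff panels separate the three axes in frequency, and the loop that remains on the roll axis has a constant Lyapunov function.

## VI. General Frozen-Field Laws and Field-Rate Feedback

We next ask whether a different gain schedule could work without any knowledge of how the field will evolve. Call a field *admissible* if it is smooth, periodic with any period, never parallel to $e_2$, and makes (1) controllable. A *frozen-field law* is any feedback

$$\tau=\Pi F(b)x,$$

where $F$ is continuous on the set of vectors not parallel to $e_2$. This class contains (7), the LQR with continuously field-dependent weights, and projected PD laws.

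For $\kappa<\kappa_*$ we also define a law outside this class. With $c_j$ from (8), let

$$\eta_j=\zeta_j-c_jz,\qquad w_j=(\mathrm i\omega_j-\lambda)c_j-\dot c_j,\qquad d_j=y_j^*(b\times e_2).$$

For any gains $\gamma_1,\gamma_2,\gamma_3>0$, set

$$\begin{aligned}\tau&=u\,\frac{\Pi e_2}{\Pi_{22}}+v\,(b\times e_2),\\ u&=-(\lambda+\gamma_1)z-\gamma_2\operatorname{Re}\sum_{j=1}^2\bar\eta_jw_j,\qquad v=-\gamma_3\operatorname{Re}\sum_{j=1}^2\bar\eta_jd_j.\end{aligned} \tag{10}$$

This law is linear in $x$ and uses only the current values of $b$ and $\dot b$.

**Theorem 4:**

1) If $\kappa>\kappa_*$, the frozen-field law $\tau=-\Pi\dot q$ is stable in every admissible field.

2) If $\kappa<\kappa_*$, no frozen-field law is stable in every admissible field. More precisely, for each such law and each $\bar p>0$, stability fails in some admissible field of the form

$$b(t)=(\cos\omega_1t,\ p(t),\ \rho_1\sin\omega_1t),\qquad |p(t)|\le\bar p. \tag{11}$$

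3) If $\kappa<\kappa_*$, the law (10) is stable in every admissible field, for all positive gains.

The proof is in Appendix D. Part 1) is the classical energy argument [7], included to complete the dichotomy. The law (10) is obtained by backstepping [12].

For $\kappa<\kappa_*$, the field (3) is admissible whenever $0<i_m<90^\circ$. Hence (10) stabilizes the satellites of Corollary 1, and also the cubesat of [1] without panels.

The fields (11) are special, and part 2) does not rule out a schedule that works in one given field. They can, however, be uniformly close to a dipole field. For $J=\operatorname{diag}(4,10,8)$ and $\kappa=3$, one finds $\omega_1=1$ and $\rho_1=2$. Then (11) is the polar field (3) with an arbitrarily small cross-track component added.

## VII. Conclusion

The frozen-field LQR does not inherit the stability guarantee of the time-invariant LQR. Under (2), it can fail in the dipole field at both low and high gain. Drag panels therefore have a role beyond disturbance rejection. Above the stiffness $3(J_3-J_1)$ they make every nonresonant low-gain design stable, and sufficiently large panels make any given design stable for $0<i_m\le70^\circ$. Below that stiffness, no frozen-field law handles every admissible field, but a law that also uses the field rate does.

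The thresholds on $r$ in Theorems 1 and 2, and on $\kappa$ in Theorem 3, are not explicit. These theorems therefore do not decide the particular tuning simulated in [1]. The case $\kappa=\kappa_*$ of Theorem 4 is left open.

## Appendix A

### Proof of Theorem 1

Put $\epsilon=r^{-1/2}$. If $\kappa>\kappa_*$, let $P_0=0$. Otherwise define $P_0(t)$ by $x^TP_0x=2\lambda z^2/\Pi_{22}$. In both cases $P_0$ solves (7) at $\epsilon=0$. Let $A_0(t)=A-SP_0$. For $\kappa<\kappa_*$, the system $\dot x=A_0x$ reads

$$\dot z=-\lambda z,\qquad \dot z_-=-\lambda z_--2\lambda z,\qquad \dot\zeta_j=\mathrm i\omega_j\zeta_j-2\lambda c_jz. \tag{12}$$

In both cases, $\mathrm i\omega_j$ is a simple eigenvalue of $A_0(t)$. Its right eigenvector $v_j$, normalized by $\zeta_j(v_j)=1$, is constant. Its left eigenvector $\ell_j$ is given by $\ell_jx=\zeta_j+\alpha_jz$. Since $|c_j+\alpha_j|=|c_j|$,

$$\ell_jS\ell_j^*=|\Pi(y_j+\bar\alpha_je_2)|^2=|\Pi y_j|^2>0.$$

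*Expansion of the Riccati solution.* With $P=P_0+\epsilon X$, equation (7) becomes

$$A_0^TX+XA_0=\epsilon(XSX-Q). \tag{13}$$

On real symmetric matrices, the operator on the left has kernel $\{\sum_j2p_j\operatorname{Re}(\ell_j^*\ell_j):p_j\in\mathbb R\}$. Its range is the complementary subspace $\{Y:v_j^*Yv_j=0\text{ for all }j\}$. For $\epsilon\neq0$, (13) is therefore equivalent to its range component together with the equations

$$v_j^*(XSX-Q)v_j=0.$$

At $\epsilon=0$ the range component puts $X$ in the kernel, so $Xv_j=p_j\ell_j^*$. The remaining equations then have the simple roots

$$p_j=\frac{(v_j^*Qv_j)^{1/2}}{|\Pi y_j|}.$$

Call the resulting matrix $X_0(t)$. The implicit function theorem gives a solution $X=X_0+O(\epsilon)$, uniformly in $t$. It moves the frozen eigenvalue $\mathrm i\omega_j$ by $-\epsilon p_j|\Pi y_j|^2+O(\epsilon^2)$, so it is the stabilizing solution.

*Floquet multipliers.* The closed loop is $\dot x=(A_0-\epsilon SX_0+O(\epsilon^2))x$. At $\epsilon=0$, its multipliers on the unit circle are $e^{\pm2\pi\mathrm i\omega_j}$, and these are simple by condition 3). Any others equal $e^{-2\pi\lambda}$.

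Define the periodic row vector $\tilde\ell_j$ by $\tilde\ell_jx=\zeta_j+\beta_jz$. For $\kappa<\kappa_*$ we have $\dot\beta_j=(\lambda+\mathrm i\omega_j)\beta_j+2\lambda c_j$. In both cases, therefore, $\frac d{dt}(\tilde\ell_jx)=\mathrm i\omega_j\tilde\ell_jx$ along $\dot x=A_0x$, and $\tilde\ell_jv_j=1$. First-order perturbation of a simple eigenvalue gives the multiplier

$$e^{2\pi\mathrm i\omega_j}\Big(1-\epsilon\int_0^{2\pi}\tilde\ell_jSX_0v_j\,dt+O(\epsilon^2)\Big).$$

Its modulus is $1-2\pi\epsilon(v_j^*Qv_j)^{1/2}D_j+O(\epsilon^2)$, which proves the test. For $\kappa>\kappa_*$, $D_j$ is the mean of $|\Pi y_j|$ and is positive. ∎

### Proof of Corollary 1

As $\delta\to0$,

$$\lambda^2=3(a-1)\delta,\qquad\omega_1=2\sqrt a\,\delta+O(\delta^2),\qquad\omega_2=1+\tfrac32\delta+O(\delta^2),\qquad\rho_1\to\rho:=2/\sqrt a.$$

Since $2\sqrt a\neq3/2$, condition 3) holds for small $\delta$. Since $\omega_1/\lambda\to0$, we have $\alpha_1+2c_1\to0$. In the field (3), $c_1(t+\pi)=-c_1(t)$, so

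$$\beta_1(t)=\frac{-2\lambda}{1+e^{-\pi(\lambda+\mathrm i\omega_1)}}\int_0^\pi e^{-(\lambda+\mathrm i\omega_1)s}c_1(t+s)\,ds\ \to\ 0.$$

With $y=(1,0,-\mathrm i\rho)$, the integrand of $D_1$ therefore converges uniformly to

$$|\Pi y|-\frac{2b_2^2}{|b|^2\,|\Pi y|}\cdot\frac{\cos^2t+4\rho^2\sin^2t}{\cos^2t+4\sin^2t}.$$

As $i_m\to0$, we have $b_2^2/|b|^2\to1$ and $|\Pi y|^2\to1+\rho^2$ uniformly. The mean of $\cos^2t/(\cos^2t+4\sin^2t)$ is $1/3$. The mean of the last display thus tends to

$$\frac{1-\rho^2}{3\sqrt{1+\rho^2}},$$

which is negative because $a<4$. Finally, condition 3) and the inequality $D_1<0$ are open conditions on $(J,\kappa,i_m)$. ∎

## Appendix B

### A Cheap-Control Limit

We use three times a standard result on cheap control [13]. A proof is included for the form we need.

**Lemma 1:** Consider the system $\dot s=Fs+Hv$, $\epsilon\dot v=u+O(\epsilon)$, with running cost $\mathcal Q(s,v)+u^TRu+O(\epsilon)$. The first remainder is linear in $(s,v)$ and the second is quadratic in $(s,v,u)$. All data are smooth in $\epsilon$ and in a parameter ranging over a compact set. Suppose that:

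1) $R>0$, and the $vv$ block $Q_v$ of the quadratic form $\mathcal Q$ is positive definite;

2) the reduced problem, with state $s$, input $v$ and cost $\mathcal Q$, has a stabilizing Riccati solution with feedback $v=Ls$.

Then for small $\epsilon>0$ the stabilizing Riccati feedback is, uniformly in the parameter,

$$u=-M(v-Ls)+O(\epsilon),\qquad M=(R^{-1}Q_v)^{1/2}.$$

*Proof.* Seek the value function $s^TP_1s+2\epsilon s^TP_2v+\epsilon v^TP_3v$. The Riccati equation is smooth in $(\epsilon,P_1,P_2,P_3)$, and at $\epsilon=0$ it reads

$$2s^TP_1(Fs+Hv)+\mathcal Q(s,v)=(P_2^Ts+P_3v)^TR^{-1}(P_2^Ts+P_3v).$$

Take $P_1$ to be the reduced solution. The left side is then $\tilde v^TQ_v\tilde v$, where $\tilde v=v-Ls$, so $P_2^Ts+P_3v=RM\tilde v$ solves the equation.

Linearize the equation in the variables $(s,\tilde v)$. The $ss$ block determines the variation of $P_1$, because $F+HL$ is Hurwitz. The $\tilde v\tilde v$ block determines that of $P_3$, because $-M$ is Hurwitz. The mixed block then determines that of $P_2$. Hence the implicit function theorem applies. The resulting feedback is stabilizing for small $\epsilon$, since its slow and fast matrices $F+HL$ and $-M$ are Hurwitz. ∎

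### Proof of Theorem 2

We take $Q=\operatorname{diag}(Q_1,\epsilon^2W)$, with $Q_1,W>0$ chosen in Steps 4 and 5.

*Step 1: coordinates.* Let $U(t)$ be a smooth periodic $3\times2$ matrix with $b^TJU=0$ and $U^TQ_1U=I$. Define

$$\xi=b^TJq,\qquad\eta=b^T(J\dot q+Gq),\qquad v=U^TQ_1q,\qquad w=U^TQ_1\dot q.$$

With $a=Q_1^{-1}Jb/(b^TJQ_1^{-1}Jb)$, the inverse map is $q=\xi a+Uv$, $\dot q=(\eta-b^TGq)a+Uw$. In a frozen field,

$$\dot\xi=\eta-b^TGq,\qquad\dot\eta=-b^TKq,\qquad\dot v=w. \tag{14}$$

The torque enters only $\dot w$, through a bijection from $b^\perp$ to $\mathbb R^2$. In the true field, $s=(\xi,\eta,v)$ instead obeys

$$\dot s=F(t)s+(0,\ d^Tw,\ w),\qquad d=U^TJ\dot b, \tag{15}$$

where $F(t)$ does not depend on $W$, $\epsilon$ or $r$.

*Step 2: the limit $r\to0$.* Apply Lemma 1 with fast variable $w$ and small parameter $\sqrt r$. The reduced problem is (14) with input $w$. It is controllable because the frozen pair is, and its cost is positive definite. Let $w=L(t)s$ be its optimal feedback. The true closed loop then consists of (15) and

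$$\sqrt r\,\dot w=-M_0(t)(w-L(t)s)+O(\sqrt r),$$

with $-M_0(t)$ Hurwitz. By Tikhonov's theorem [13], its monodromy map converges to $(s,w)\mapsto(\Psi s,L(0)\Psi s)$. Here $\Psi$ is the monodromy matrix of (15) under $w=L(t)s$. Since $\Psi$ is $4\times4$, it suffices to arrange that $\det\Psi>\Lambda^4$.

*Step 3: the limit $\epsilon\to0$.* Apply Lemma 1 to (14), with fast variable $v$ and input $\epsilon w$. The reduced problem has state $(\xi,\eta)$, input $v$ and cost

$$q^TQ_1q=\xi^2a^TQ_1a+|v|^2.$$

It is controllable, and observable from $\xi$. Its optimal feedback $v=h_0\xi+h\eta$ does not depend on $W$. The lemma gives

$$\epsilon Ls=-M(v-h_0\xi-h\eta)+O(\epsilon),\qquad M=(U^TWU)^{-1/2}.$$

By Liouville's formula applied to (15),

$$\log\det\Psi=\frac{\mathcal I}{\epsilon}+O(1),\qquad\mathcal I=\int_0^{2\pi}\left(d^TMh-\operatorname{tr}M\right)dt. \tag{16}$$

It remains to find $Q_1$ and $W$ with $\mathcal I>0$.

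*Step 4: choice of $Q_1$.* In this step $b$ and $\dot b$ are evaluated at a time $t_0$ near zero. Set

$$e=\frac{(-J_3b_3,\ 0,\ J_1b_1)}{g(J_1b_1^2+J_3b_3^2)}.$$

Then $b^TJe=0$ and $b^TGe=-1$. Also $\dot b^TJe>0$, because $b_1\dot b_3-b_3\dot b_1=2\sin^2i_m$. Define

$$z_0=b^TKe=\frac{b_1b_3(J_1k_3-J_3k_1)}{g(J_1b_1^2+J_3b_3^2)},\qquad\gamma=\frac{gb_3}{J_1b_1},\qquad\Delta=z_0^2+\gamma z_0+\frac{k_1}{J_1}.$$

By condition 2), we can choose the sign of $t_0$ so that $z_0>0$. We take $|t_0|$ small enough that $\Delta>0$.

Write $q=\varsigma e_1/(J_1b_1)+\theta e_2+\nu e$, and define the constant matrix $Q_1$ by

$$q^TQ_1q=\varsigma^2+N\theta^2+\mu^2\nu^2.$$

At $t_0$ we have $\xi=\varsigma+J_2b_2\theta$, so $(\sqrt N\theta,\nu)$ may serve as the inputs of the reduced problem of Step 3. As $N\to\infty$, the first input decouples and the data converge to those of

$$\dot\xi=-\gamma\xi+\eta+\nu,\qquad\dot\eta=-\frac{k_1}{J_1}\xi-z_0\nu,\qquad\text{with cost }\xi^2+\mu^2\nu^2.$$

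In this system, $\chi=\eta+z_0\xi$ satisfies $\dot\chi=z_0\chi-\Delta\xi$. Apply Lemma 1 with slow variable $\chi$, fast variable $\xi$ and small parameter $\mu$. Since $z_0>0$, the stabilizing reduced feedback is $\xi=2z_0\chi/\Delta$. Hence

$$\mu\nu=-\left(\xi-\frac{2z_0}{\Delta}\chi\right)+O(\mu).$$

The gain from $\eta$ to $\nu$ therefore tends to $+\infty$ as $\mu\to0$. Stabilizing Riccati solutions depend continuously on the data. We can thus fix $\mu$ small, and then $N$ large, so that the feedback of Step 3 at $t_0$ satisfies

$$(\dot b^TJe)\,\frac{\partial\nu}{\partial\eta}>1. \tag{17}$$

*Step 5: choice of $W$.* Let $\hat e=e/\mu$, so that $\hat e^TQ_1\hat e=1$. For $0<\delta<1$, put

$$W=Q_1-(1-\delta^2)Q_1\hat e\hat e^TQ_1>0,\qquad f(t)=U^TQ_1\hat e.$$

Then $U^TWU=I-(1-\delta^2)ff^T$. With $m=(1-(1-\delta^2)|f|^2)^{-1/2}$, wherever $f\ne0$ we have

$$d^TMh-\operatorname{tr}M=d^Th-2+(m-1)\left[\frac{(f^Td)(f^Th)}{|f|^2}-1\right].$$

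Moreover, $1-|f|^2=(b(t)^TJ\hat e)^2\,a^TQ_1a$, which vanishes only at $t_0$ and $t_0+\pi$, and does so quadratically. As $\delta\to0$, therefore, $M$ stays bounded away from these two times, while the integral of $m$ over any neighborhood of either diverges.

At $t_0$ we have $Uf=\hat e$ and $f^Tv=\mu\nu$. Hence $(f^Td)(f^Th)$ equals the left side of (17), and the bracket is positive near $t_0$.

The matrix $\operatorname{diag}(-1,1,-1)$ preserves $J$, $G$, $K$ and $Q_1$. It maps $b(t)$ to $b(t+\pi)$ and $e$ to $-e$. The bracket is therefore positive near $t_0+\pi$ as well.

It follows that $\mathcal I\to+\infty$ as $\delta\to0$. Fix $\delta$ with $\mathcal I>0$. By (16), a sufficiently small $\epsilon$ gives $\det\Psi>\Lambda^4$. ∎

## Appendix C

### Proof of Theorem 3

Let $\Omega=\sqrt\kappa$, and use the coordinates

$$X=\left(\phi,\ \dot\phi;\ \ \Omega\theta/\sqrt{J_2},\ \dot\theta;\ \ \Omega\psi/\sqrt{J_3},\ \dot\psi\right).$$

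In them, $A=\Omega\Sigma+A_1+O(\Omega^{-1})$ and $Q/r=Q_\infty+O(\Omega^{-1})$, while $S$ does not depend on $\Omega$. The matrix $\Sigma$ is skew and block diagonal, with the distinct frequencies $0$, $J_2^{-1/2}$ and $J_3^{-1/2}$.

Let $\langle Y\rangle$ denote the mean of $e^{-\Sigma s}Ye^{\Sigma s}$ over $s\in\mathbb R$. This is the projection onto the matrices commuting with $\Sigma$, along the commutators with $\Sigma$. It deletes the off-diagonal blocks and keeps the roll block. It replaces a symmetric pitch or yaw block by half its trace times $I_2$. With $\omega_0^2=k_1/J_1$,

$$\langle A_1\rangle=\operatorname{diag}\left(\begin{bmatrix}0&1\\-\omega_0^2&0\end{bmatrix},0,0\right),\qquad \langle S\rangle=\operatorname{diag}\left(\begin{bmatrix}0&0\\0&\Pi_{11}/J_1^2\end{bmatrix},\frac{\Pi_{22}}{2J_2^2}I_2,\frac{\Pi_{33}}{2J_3^2}I_2\right).$$

Also $\langle Q_\infty\rangle>0$, and all $\Pi_{jj}$ are positive along the orbit.

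*Limit of the gain.* Split (7) into its mean and its remainder, and divide the remainder by $\Omega$. At $\Omega^{-1}=0$, the two equations say that $P$ commutes with $\Sigma$ and solves the Riccati equation with data $\langle A_1\rangle,\langle S\rangle,\langle Q_\infty\rangle$. Let $P_\infty(t)>0$ be its stabilizing solution, which is block diagonal with scalar pitch and yaw blocks.

The Jacobian there is block triangular. Its diagonal blocks are the commutator with $\Sigma$, restricted to its range, and the Lyapunov operator of a Hurwitz matrix. Both are invertible. Hence the positive definite solution of (7) is $P_\infty+O(\Omega^{-1})$, uniformly in $t$.

*Averaging.* Put $N(t)=A_1-SP_\infty$, and choose a smooth periodic $T(t)$ with $T\Sigma-\Sigma T=N-\langle N\rangle$. The substitution $X=(I+T/\Omega)Z$ turns the closed loop into

$$\dot Z=\left(\Omega\Sigma+\langle N(t)\rangle+O(\Omega^{-1})\right)Z.$$

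The pitch and yaw blocks of $\langle N\rangle$ are negative multiples of $I_2$. It therefore suffices to find a constant, strict quadratic Lyapunov function for the roll block. Adding the squared norms of the other two blocks gives a function that is conserved by $\Sigma$ and strictly decreasing for large $\Omega$.

*The roll block.* Put $s=\Pi_{11}/J_1^2$, and let $q_1,q_2>0$ be the diagonal entries of the roll block of $Q_\infty$. Solving the $2\times2$ Riccati equation gives the loop $\ddot\phi+c\dot\phi+k\phi=0$, where

$$k=\sqrt{\omega_0^4+q_1s},\qquad d=k-\omega_0^2,\qquad c^2=2d+q_2s.$$

Since $1/9\le\cos^2i_m\le\Pi_{11}\le1$, there is a constant $s_0$ with $s/s_0\in[0.6^2,1.8^2]$ along the orbit. Let $c_0,d_0,k_0$ be the values at $s_0$, and take

$$V=c_0k_0\phi^2+2d_0\phi\dot\phi+c_0\dot\phi^2.$$

This is positive definite, because $c_0^2\ge2d_0$ and $k_0\ge d_0$. Its derivative is given by

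$$-\tfrac12\dot V=d_0k\,\phi^2+\left(d_0c+c_0(d-d_0)\right)\phi\dot\phi+(c_0c-d_0)\dot\phi^2.$$

Write $u=c/c_0$ and $y=d/d_0$. Since $k\ge d$ and $d_0\le c_0^2/2$, the right side is positive definite if

$$E(u,y):=(u+y-1)^2-y(4u-2)<0.$$

The function $d(s)$ is increasing and concave with $d(0)=0$, so $y$ lies between $1$ and $s/s_0$. Also $u^2$ is a convex combination of $y$ and $s/s_0$. Hence $u\in[0.6,1.8]$, and $y$ lies between $1$ and $u^2$. Since $E$ is convex in $y$, only the two endpoints need checking:

$$E(u,1)=u^2-4u+2<0,\qquad E(u,u^2)=u^2\left[(u+u^{-1}-1)^2-2\right]<0.$$

The first holds because $2-\sqrt2<0.6$ and $1.8<2+\sqrt2$. The second holds because $1\le u+u^{-1}-1<1.36$. By compactness, the bounds are uniform in $t$. ∎

## Appendix D

### Proof of Theorem 4, Parts 1) and 3)

Suppose that a periodic linear system has a nonincreasing, positive definite quadratic form $V$, but is not stable. It then has a multiplier on the unit circle, and hence a nonzero real almost periodic solution on $\mathbb R$. Along this solution $V$ is constant. We exclude such a solution in each case.

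For part 1), take $V=\dot q^TJ\dot q+q^TKq$, so that $\dot V=-2|\Pi\dot q|^2$. If $V$ is constant, then $\tau=0$ and $\dot q$ is a free motion parallel to $b$. By controllability $\dot q=0$, and then $Kq=0$ gives $q=0$.

For part 3), note that $\tau_2=u$. By (5) and (6),

$$\dot z=\lambda z+u,\qquad\dot\eta_j=\mathrm i\omega_j\eta_j+w_jz+d_jv.$$

Under (10) this subsystem is closed, and it drives the stable coordinate $z_-$. It therefore suffices to prove it stable. With $V=z^2+\gamma_2\sum|\eta_j|^2$,

$$\dot V=-2\gamma_1z^2-2(\gamma_2/\gamma_3)v^2.$$

If $V$ is constant, then $z=v=0$. It follows that $u=0$ and $\operatorname{Re}\sum\bar\eta_jw_j=0$.

Now $y=\operatorname{Re}\sum\eta_jy_j$ is a free motion, and $v=0$ says that $y^T(b\times e_2)=0$. The function

$$f=\operatorname{Re}\sum\bar\eta_jc_j=y^T\Pi e_2/\Pi_{22}$$

satisfies $\dot f=-\lambda f-\operatorname{Re}\sum\bar\eta_jw_j=-\lambda f$. It is bounded on $\mathbb R$, so it vanishes. Thus $y$ is orthogonal to both $\Pi e_2$ and $b\times e_2$, which span $b^\perp$. Controllability gives $y=0$, and hence $\eta_1=\eta_2=0$. ∎

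### Proof of Theorem 4, Part 2)

We use two facts about a bounded set $\mathcal M$ of real square matrices [14], [15].

- If every finite product from $\mathcal M$ has spectral radius at most 1, then the joint spectral radius of $\mathcal M$ is at most 1.
- If the joint spectral radius is at most 1 and $\mathcal M$ has no nontrivial common invariant subspace, then the products are uniformly bounded.

The idea of randomizing the field so that no feedback can change an expected value is borrowed from no-arbitrage arguments. Random actuation directions also appear as an obstruction to stabilization in [16].

*Step 1: the fields.* Let $T=2\pi/\omega_1$. A field (11) is admissible if $p$ is smooth, not identically zero, and periodic with period a multiple of $T$. Indeed, let $a(t)b(t)$ be a free motion. Its roll–yaw part is bounded, so $a$ is bounded on $\mathbb R$. Its pitch part $ap$ is then a bounded solution of $\ddot\theta=\lambda^2\theta$, and vanishes. Hence the motion vanishes on an interval, and so everywhere. The same argument applies to (3) for $0<i_m<90^\circ$.

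Put $\zeta=\operatorname{Re}(e^{-\mathrm i\omega_1t}\zeta_1)$. By (5) and $b^T\tau=0$, we have $\dot\zeta=-p\tau_2$. Together with (6), this shows that for any control

$$\zeta+pz\ \text{ is constant wherever }\dot p=-\lambda p. \tag{18}$$

At multiples of $T$, both $\zeta$ and $z$ are fixed linear functionals of $x$.

*Step 2: a bounded quotient.* Suppose that a frozen-field law is stable in all admissible fields (11). For measurable $p:[0,T]\to[-\bar p,\bar p]$, let $\Phi_p$ be the closed-loop transition matrix over $[0,T]$. These matrices form a bounded set $\mathcal M$, and they depend continuously on $p\in L^1$. Every finite product is a limit of monodromy matrices for admissible fields. Hence $\mathcal M$ has joint spectral radius at most 1.

Take a maximal chain of common invariant subspaces. Let $X'$ be its first member on which $\zeta$ and $z$ do not both vanish, and let $X''$ be the preceding member. Both functionals descend to $X=X'/X''$. The set $\mathcal M$ acts irreducibly on $X$, so its products are uniformly bounded there.

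*Step 3: a random field.* Call $p$ a *sawtooth* if $\dot p=-\lambda p$ on each cell of a uniform grid in $[0,T]$. Every $p$ is approximated in $L^1$ by sawtooths on all sufficiently fine grids. We can therefore choose sawtooths $p^1,\dots,p^n$, on a common grid, whose matrices affinely span the affine hull of $\mathcal M$. Let $\mathcal S$ be the finite set consisting of $\pm\bar p$ and the initial values of the $p^l$ on all cells.

Extend the grid periodically, and build a random sawtooth as follows. At each grid time the left limit $p^-$ lies in $(-\bar p,\bar p)$. Draw the next value from a distribution on $\mathcal S$ that depends only on $p^-$, has mean $p^-$, and gives every point positive probability. Only finitely many distributions occur, so their probabilities and variances have positive lower bounds.

By (18), $\zeta+pz$ changes only at grid times, and there by $z$ times the jump in $p$. It is therefore a martingale. Let

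$$x_k=x(kT),\qquad m_k=\zeta(x_k)+p(kT^-)\,z(x_k).$$

Choose $x_0\in X'$ and $p(0^-)\in(-\bar p,\bar p)$ with $m_0\ne0$.

By Step 2, $m_k$ is bounded, so $\mathbb E(m_{k+1}-m_k)^2\to0$. The martingale increments within one period are orthogonal, and the first is $z(x_k)$ times a jump whose conditional variance is bounded below. Hence

$$\mathbb E\,z(x_k)^2\to0,\qquad\mathbb E\left(\zeta(x_{k+1})-\zeta(x_k)\right)^2\to0. \tag{19}$$

Since $\mathbb Em_k=m_0\ne0$, the first limit shows that $\zeta\ne0$ on $X$.

*Step 4: a conserved quantity.* Put $f_l=\zeta\circ\Phi_{p^l}-\zeta$. Given the past, any fixed finite sequence of the profiles $p^1,\dots,p^n$ occurs next with probability bounded below. By (19), $\mathbb E f_l(\Phi x_k)^2\to0$ for every product $\Phi$ of their matrices, including the empty product.

Suppose that some $f_l$ is nonzero on $X$. The common kernel of the functionals $f_l\circ\Phi$ is then a proper subspace of $X$. It is invariant under $\Phi_{p^1},\dots,\Phi_{p^n}$, and hence under $\mathcal M$, so it is zero. Thus $x_k\to0$ in $X$ in mean square, which contradicts $\mathbb Em_k=m_0$.

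Therefore $\zeta\circ\Phi_{p^l}=\zeta$ on $X$ for every $l$. Taking affine combinations gives $\zeta\circ\Phi_p=\zeta$ on $X$ for every $p$. In particular, the admissible field with $p\equiv\bar p$ has the Floquet multiplier 1, which contradicts stability. ∎
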